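\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Ha}{\mathbb{H}_\alpha}

\title{A sharp levelling-rate bound for time-invariant inertial autopilots of the quadrotor, and its removal by spinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a quadrotor can regulate its tilt from accelerometers and rate gyros when its speed $w$ along the thrust axis is unknown. We use the rotor-drag model with its Coriolis terms, and allow any smooth, finite-dimensional, time-invariant autopilot. At a non-rotating equilibrium inclined by $\varphi<\pi/2$, the speeds $w$ at which the linearized tilt and roll and pitch rates decay faster than $e^{-\alpha t}$ form a set of length at most $2g\cos\varphi/\alpha$. If they decay exponentially at one speed, the equilibrium is unstable in every sufficiently fast climb. When thrust and angular acceleration can be assigned freely, we show that the constant is optimal, and we solve the corresponding problem for the in-plane velocity in vertical flight. Under the same assumption the bound disappears if the quadrotor spins about the vertical: an explicit autopilot then levels it exponentially from almost every initial state, at any speed.
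\end{abstract}

\section{Introduction}
A quadrotor that has lost its external sensors must still hold its tilt, and must do so with its accelerometers and rate gyros. It is therefore useful to know what performance these sensors allow, whichever estimator and control law are chosen.

The tilt information in the accelerometers comes from rotor drag, which makes them sensitive to the velocity in the rotor plane~\cite{MS10}. Extended Kalman Filters (EKF) built on this fact are studied in~\cite{Abey,Leish}. Martin and Sarras~\cite{MS15} replace them by a constant-gain observer that converges semi-globally and whose linearized error can be made as fast as desired. Their design model omits the Coriolis terms, which are regarded as important only in very aggressive flight. The speed $w$ along the thrust axis then drops out of the problem.

Other works recover $w$, from the rotor power in~\cite{Allibert} or by a Kalman-type filter on the complete model in~\cite{Svacha}. For partial measurements of the body velocity, a Riccati observer converges under a uniform observability condition~\cite{Pitot}. Such a condition fails for the drag model in steady straight flight, where the inertial sensors read the same for all values of~$w$.

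In this paper we ask how much of the freedom of tuning in~\cite{MS15} survives when the loop is closed on the complete model: \emph{over what range of speeds $w$ can one autopilot level the quadrotor at a given rate~$\alpha$?} We consider all smooth, finite-dimensional, time-invariant autopilots. Around a non-rotating equilibrium inclined by~$\varphi<\pi/2$, the range has length at most $2g\cos\varphi/\alpha$, and with ideal actuators every shorter interval can be covered. Mass, inertia and drag coefficient play no role, and the limitation arises on flights along which the Coriolis terms vanish identically. It is not inherent in the sensors, however. With ideal actuators it is removed by an arbitrarily slow spin about the vertical, provided roll and pitch are treated differently.

To our knowledge, no bound valid for all such autopilots was known. A trade-off of a similar kind is computed in~\cite[Sec.~3.6]{Franchi}, for one pole-placement law and a different uncertain parameter. Our method descends from the conformal-mapping solution of the gain margin problem~\cite{Tann,KT}, which has also been used to bound convergence rates of algorithms~\cite{Wu}. To handle arbitrary sets of speeds and coupled axes, we borrow the extremal function for the analytic capacity of a subset of the line~\cite{Pomm} and the idea of a spectral Schwarz lemma~\cite{Glob}. The facts we need are proved below.

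Section~\ref{sec:models} describes the model and the autopilots. The bound is proved in section~\ref{sec:bound} and shown to be sharp in section~\ref{sec:tuning}, which also treats the in-plane velocity. Section~\ref{sec:spin} gives the spinning autopilot, and section~\ref{sec:num} some numerical values.

\section{Models}\label{sec:models}
\subsection{The drag model with its Coriolis terms}
Let $(u,v,w)$, $\omega=(p,q,r)$ and $\eta=(\eta_1,\eta_2,\eta_3)$ be the velocity, the angular velocity and the unit downward vertical, all in body axes. Thus $w<0$ in a vertical climb. Set
\[
y:=\begin{pmatrix}u\\v\end{pmatrix},\quad
\theta:=\begin{pmatrix}\eta_1\\\eta_2\end{pmatrix},\quad
\nu:=\begin{pmatrix}-q\\p\end{pmatrix},\quad
J:=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
We call $\theta$ the tilt. The model of~\cite{MS10}, as written in~\cite{MS15}, is
\begin{align}
\dot y&=w\nu+rJy+g\theta-cy,\label{eq:y}\\
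\dot w&=-y^T\nu+g\eta_3-T/m,\label{eq:w}\\
\dot\theta&=\eta_3\nu+rJ\theta,\label{eq:th}\\
\dot\eta_3&=-\theta^T\nu,\label{eq:e3}
\end{align}
with $|\theta|^2+\eta_3^2=1$. Here $T$ is the thrust, $m$ the mass and $c>0$ the drag coefficient, which depends on the motor speeds. The accelerometer reads $(-cy,-T/m)$ and the gyro reads~$\omega$. The design model of~\cite{MS15} is obtained by deleting $w\nu+rJy$ from~\eqref{eq:y}.

\subsection{Inertial autopilots}
We make the following assumptions:
\begin{itemize}
\item the sensors are perfect and there is no wind;
\item the thrust, the drag coefficient, the moments and the motor dynamics do not depend directly on $w$ or $\eta$;
\item the estimator, the control law and the actuators are smooth, finite-dimensional and time-invariant.
\end{itemize}
Gathering their states and the angular velocity into a vector $\xi$, we obtain
\begin{equation}\label{eq:auto}
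\dot\xi=f(\xi,y),\qquad(\nu,r,T,c)=h(\xi,y).
\end{equation}
Any system~\eqref{eq:auto} with smooth $f$ and $h$ will be called an \emph{autopilot}. The impossibility results need nothing more. For the constructions we also assume ideal actuators:
\begin{itemize}
\item[(A)] $T$ and $\dot\omega$ can be assigned freely, and $c$ is a known smooth positive function of $(T,\omega,\dot\omega)$.
\end{itemize}
In particular $y$ is then available from the accelerometer, as in~\cite{MS15}.

A \emph{trim} is a constant $(\bar\xi,\bar y,\bar\eta)$, with $\bar\eta_3>0$ and $\bar\nu=0$, at which all the derivatives in \eqref{eq:y}--\eqref{eq:auto} vanish. As $w$ enters only through $w\nu$, a trim gives a steady flight for every $w\in\Rset$. The trim is \emph{non-rotating} if $\bar r=0$. Otherwise it is \emph{spinning}, and then $\bar\theta=\bar y=0$. We put $\gamma:=g\bar\eta_3=g\cos\varphi$.

Let $x:=(\xi-\bar\xi,y-\bar y,\theta-\bar\theta)$. Since $\bar\nu=0$, variations of $w$ do not affect $x$ to first order. The linearization about the steady flight at speed $w$ is
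\begin{equation}\label{eq:lin}
\dot x=A_wx,\qquad A_w=A_0+wBC,
\end{equation}
where $Cx$ is the linearization of $\nu$, and the matrices $B,E$ are defined by $B^Tx=y-\bar y$ and $E^Tx=\theta-\bar\theta$. The \emph{levelling rate} $a(w)$ is the supremum of the real $\alpha$ such that $E^Tx$ and $Cx$ are $O(e^{-\alpha t})$ along all solutions of~\eqref{eq:lin}. The other variables need not converge. With
\[
R_w(s):=(sI-A_w)^{-1},\qquad\Ha:=\{s\in\mathbb{C}:\operatorname{Re}s\ge-\alpha\},
\]
we have $a(w)>\alpha$ if and only if $E^TR_w$ and $CR_w$ have no pole in~$\Ha$.

\section{A bound for every autopilot}\label{sec:bound}
\begin{proposition}\label{prop:bound}
Consider any autopilot and any non-rotating trim.
\begin{enumerate}
\item[(i)] For every $\alpha>0$, the set $S_\alpha:=\{w:a(w)>\alpha\}$ is open, and its Lebesgue measure satisfies
\begin{equation}\label{eq:bound}
|S_\alpha|\le\frac{2\gamma}{\alpha}.
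\end{equation}
\item[(ii)] If $a(w_0)>0$ for some $w_0$, then $A_w$ has an eigenvalue $-(\gamma+o(1))/w$ as $|w|\to\infty$. In particular, the steady flight is unstable for all sufficiently negative~$w$.
\end{enumerate}
\end{proposition}

\begin{remark}
The bound also constrains the nonlinear system. Suppose that all solutions starting near the steady flight at speed $w$ satisfy
\begin{equation}\label{eq:nl}
|\theta(t)-\bar\theta|+|\nu(t)|\le Me^{-\alpha t}|x(0)|.
\end{equation}
Differentiating the flow with respect to $x(0)$ gives $a(w)\ge\alpha$. The speeds for which \eqref{eq:nl} holds with some $M$ therefore lie in $\bigcap_{0<\alpha'<\alpha}S_{\alpha'}$, which has measure at most $2\gamma/\alpha$.
\end{remark}

\begin{proof}
Fix $\alpha>0$ and $w_0\in S_\alpha$; if $S_\alpha$ is empty, (i) is trivial. Define the $2\times2$ rational matrices
\[
F_w:=CR_wB,\qquad F:=F_{w_0},\qquad G:=\tfrac1gCR_{w_0}E.
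\]
Both $F$ and $G$ are holomorphic on $\Ha$ and vanish at infinity.

We first show that the autopilot cannot choose the behavior of $F$ at $s=0$. Let $\ell\in\Rset^2$ be a unit vector orthogonal to $J\bar\theta$. The tilt does not appear in~\eqref{eq:auto}, and $\bar\omega=0$. Hence \eqref{eq:y} and~\eqref{eq:th} give
\[
A_wE=gB,\qquad CE=0,\qquad\ell^TE^TA_w=\bar\eta_3\ell^TC.
\]
Since $R_wA_w=A_wR_w=sR_w-I$, it follows that
\[
F=sG,\qquad\gamma\ell^TG=s\,\ell^TE^TR_{w_0}E-\ell^T.
\]
As $E^TR_{w_0}$ has no pole at $0$, we obtain
\begin{equation}\label{eq:G0}
\ell^TG(0)=-\ell^T/\gamma.
\end{equation}
The real matrix $G(0)$ thus has the eigenvalue $l_1=-1/\gamma$, and its other eigenvalue $l_2$ is real.

We next describe $S_\alpha$ in terms of $F$. With $\mu:=w-w_0$, the resolvent identity $R_w=R_{w_0}+\mu R_{w_0}BCR_w$ yields
\begin{gather}
(I-\mu F)\,CR_w=CR_{w_0},\qquad E^TR_w=E^TR_{w_0}(I+\mu BCR_w),\label{eq:res1}\\
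(I-\mu F)(I+\mu F_w)=I.\label{eq:res2}
\end{gather}
Therefore
\begin{equation}\label{eq:crit}
w\in S_\alpha\iff\det\bigl(I-\mu F(s)\bigr)\ne0\ \text{ for all }s\in\Ha,
\end{equation}
the direct implication coming from~\eqref{eq:res2} and the converse from~\eqref{eq:res1}. Since $F$ is continuous on the compact set $\Ha\cup\{\infty\}$, the set $S_\alpha$ is open.

Now let $K$ be a compact subset of $S_\alpha-w_0$. The open set
$\mathcal U:=\{\lambda\in\mathbb{C}:\mu\lambda\ne1\text{ for all }\mu\in K\}$
contains $0$. By~\eqref{eq:crit} it also contains the eigenvalues $\lambda_1(s),\lambda_2(s)$ of $F(s)$ for $s\in\Ha$. On $\mathcal U$ define
\begin{equation}\label{eq:psi}
\psi(\lambda):=\tanh\Bigl(\frac14\int_K\frac{\lambda\,d\mu}{1-\mu\lambda}\Bigr).
\end{equation}
The integral is real for real $\lambda$. If $1/\lambda=\sigma_1+i\sigma_2$ with $\sigma_2\ne0$, its imaginary part has modulus
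\[
\int_K\frac{|\sigma_2|\,d\mu}{(\sigma_1-\mu)^2+\sigma_2^2}<\pi.
\]
The function $\tanh$ maps the strip $|\operatorname{Im}|<\pi/4$ into the unit disc. So $\psi$ is holomorphic on $\mathcal U$, with $|\psi|<1$, $\psi(0)=0$ and $\psi'(0)=|K|/4$. For $j\ge1$ set
\[
t_j(s):=\psi(\lambda_1(s))^j+\psi(\lambda_2(s))^j
=\frac1{2\pi i}\oint\psi(\lambda)^j\tr\bigl[(\lambda I-F(s))^{-1}\bigr]d\lambda,
\]
where the contour consists of small circles around the eigenvalues. The second expression shows that $t_j$ is holomorphic, and the first that $|t_j|<2$.

The change of variable
\begin{equation}\label{eq:z}
z=\frac{s}{s+2\alpha},\qquad s=\frac{2\alpha z}{1-z}
\end{equation}
identifies the interior of $\Ha$ with the unit disc. Near $s=0$, the eigenvalues of $F=sG$ are $s(l_1+o(1))$ and $s(l_2+o(1))$, so
\begin{equation}\label{eq:tj}
t_j=\Bigl(\frac{\alpha|K|}2\Bigr)^j(l_1^j+l_2^j)\,z^j+o(z^j).
\end{equation}
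By Cauchy's inequality, the coefficient of $z^j$ has modulus at most~$2$. For even $j$ this gives $(\alpha|K|/2\gamma)^j\le2$. Letting $j\to\infty$ we find $|K|\le2\gamma/\alpha$, and the supremum over $K$ proves~(i).

For (ii), take $0<\alpha<a(w_0)$. As $|\mu|\to\infty$,
\[
\det\bigl(I-\mu F(\sigma/\mu)\bigr)=\det\bigl(I-\sigma G(\sigma/\mu)\bigr)\longrightarrow\det\bigl(I-\sigma G(0)\bigr)
\]
locally uniformly in $\sigma\in\mathbb{C}$. The limit is a nonzero polynomial vanishing at $-\gamma$. By Hurwitz's theorem, the left-hand side has a zero $\sigma_\mu\to-\gamma$. By~\eqref{eq:res2}, $\sigma_\mu/\mu$ is a pole of $F_w$, hence an eigenvalue of~$A_w$. Its real part is positive for $w$ sufficiently negative, and instability follows from Lyapunov's indirect method.
\end{proof}

\begin{remark}
In vertical flight the linearized model reads $\dot y+\bar cy=g\theta+w\dot\theta$. A tilt proportional to $e^{-gt/w}$ is thus invisible to the accelerometer; in a climb, this is the onset of the gravity turn of a rocket. The gyro does see this motion, and Proposition~\ref{prop:sharp} shows that any rate is possible at a single known speed. The limitation comes from having to serve many speeds at once.
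\end{remark}

\begin{remark}
An autopilot that stores an estimate of $w$ may have one trim for each stored value. The proposition applies to each of them, and bounds the error on $w$ that can be tolerated. It does not exclude convergence to another trim after a transient.
\end{remark}

\section{Optimal tuning}\label{sec:tuning}
We now prescribe a rate $\alpha>0$ and a range $|w-w_0|\le W$, with $W>0$. We keep the notation $\mu=w-w_0$ and put
\[
\kappa:=\alpha W/\gamma.
\]
By Proposition~\ref{prop:bound}, the range can lie in the open set $S_\alpha$ only if $\kappa<1$. Both constructions below use the fact that
\begin{equation}\label{eq:circle}
1+2\frac\mu W\zeta+\zeta^2\ne0\qquad\text{for }|\zeta|<1,\ |\mu|\le W,
\end{equation}
the roots of this polynomial being on the unit circle.

\subsection{The tilt}
\begin{proposition}\label{prop:sharp}
Assume (A), and let $\bar\eta$ be any unit vector with $\bar\eta_3>0$. If $\kappa<1$, there is an autopilot with a non-rotating trim at $\bar\eta$ such that $a(w)>\alpha$ whenever $|w-w_0|\le W$. At these speeds the steady flight is stable and the nonlinear estimate~\eqref{eq:nl} holds. Hence the constant in~\eqref{eq:bound} is optimal.
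\end{proposition}

\begin{proof}
Choose $0<\tau<1/\alpha$ with $\kappa<(1-\tau\alpha)^2$, and set
\[
Q(s):=(s+2\alpha)(1+\tau s)^2,\qquad D(s):=\frac{Q(Q-2\alpha)}s+\kappa^2s.
\]
Since $Q(0)=2\alpha$, $D$ is a polynomial of degree five. By~\eqref{eq:y}, the signal
\[
\delta:=\dot y+cy-rJy-w_0\nu-g\bar\theta
\]
equals $g(\theta-\bar\theta)+\mu\nu$. The autopilot is
\begin{equation}\label{eq:opt}
T=m\gamma,\qquad\dot r=-2\alpha r,\qquad
D\bigl(\tfrac d{dt}\bigr)\nu=-\frac{2\alpha}\gamma Q\bigl(\tfrac d{dt}\bigr)\delta.
\end{equation}
Realize the last equation on each axis in observer canonical form, as $\dot\chi=A_c\chi+B_c\delta$, $\nu=C_c\chi$. Its relative degree is two, so $C_cB_c=0$ and the motors are asked to produce $\dot\nu=C_cA_c\chi$. The derivative of $\chi-B_cy$ does not contain $\dot y$. Thus \eqref{eq:opt} has the form~\eqref{eq:auto} with $\xi=(\chi-B_cy,r)$. The trim is $\chi=0$, $r=0$, $\bar y=g\bar\theta/\bar c$.

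The variable $X:=(\theta-\bar\theta,\chi,r)$ obeys an equation $\dot X=\Psi(X,w)$, with $\Psi(0,w)=0$, in which $y$ does not appear. Its linearization has the eigenvalue $-2\alpha$ and, on each axis, the roots of
\[
sD+\frac{2\alpha}\gamma(\gamma+\mu s)Q=Q^2+2\frac\mu W\kappa sQ+\kappa^2s^2.
\]
On $\Ha$ we have $|Q|\ge(1-\tau\alpha)^2|s+2\alpha|>\kappa|s|$. By~\eqref{eq:circle} with $\zeta=\kappa s/Q$, there is no root in $\Ha$ when $|\mu|\le W$. Hence $a(w)>\alpha$.

Finally, fix a speed $\bar w$ in the range. A quadratic Lyapunov function of the linearization gives $|X(t)|\le Me^{-\alpha t}|X(0)|$ as long as $X$ and $w-\bar w$ remain small. By (A), $c=\bar c+O(|X|)$. As long as $y-\bar y$ also remains small, we therefore have
\[
\dot y=-\bar c(y-\bar y)+O(|X|),\qquad\dot w=O(|X|).
\]
So $|y-\bar y|$ and $|w-\bar w|$ exceed their initial values by at most $O(|X(0)|)$. For small enough initial deviations, these estimates thus hold for all $t\ge0$.
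\end{proof}

\subsection{The in-plane velocity}
Under~\eqref{eq:opt} the velocity $y$ relaxes only at its natural rate~$\bar c$. Making it faster imposes a second constraint. We treat vertical flight, where $\bar\theta=\bar y=0$ and $\gamma=g$.

\begin{proposition}\label{prop:vel}
Assume (A), and let $\alpha>\bar c$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Some autopilot has a vertical non-rotating trim at which, for all $|w-w_0|\le W$, the linearized $\theta$, $\nu$ and $y$ decay at a rate greater than~$\alpha$.
\item[(b)] We have $\kappa<1$, $\bar cW<|g-\bar cw_0|$, and
\begin{equation}\label{eq:pick}
|\beta-\kappa\rho|<\rho\,|\rho-\kappa\beta|,
\end{equation}
where
\[
\rho:=\frac{\bar c}{2\alpha-\bar c},\qquad b:=\frac{\bar cW}{g-\bar cw_0},\qquad\beta:=\frac b{1+\sqrt{1-b^2}}.
\]
\end{enumerate}
\end{proposition}

\begin{remark}
Dividing~\eqref{eq:pick} by $\rho^2$ and letting $\bar c\to0$ gives the limiting condition $\kappa|1-2\alpha w_0/g|<1-\kappa^2$. For a range centered on hover, this is $\kappa<(\sqrt5-1)/2$. Controlling the velocity as well as the tilt then divides the best rate by the golden ratio.
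\end{remark}

\begin{proof}
Assume (a). In vertical flight $\ell$ is arbitrary in~\eqref{eq:G0}, so $G(0)=-I/g$. Moreover $E^TA_w=C$ and $B^TA_w=gE^T+wC-\bar cB^T$. Multiplying both relations on the right by $R_wB$, we find
\[
s(s+\bar c)\,B^TR_wB=sI+(g+ws)F_w.
\]
For $w$ in the range, $B^TR_w$ has no pole at $-\bar c$, so $(g-\bar cw)F_w(-\bar c)=\bar cI$. It follows that $g/\bar c$ is outside the range, i.e. $\bar cW<|g-\bar cw_0|$, and that $WF(-\bar c)=bI$.

Take $K=[-W,W]$ in~\eqref{eq:psi}, which gives $\psi(\lambda)=W\lambda/(1+\sqrt{1-W^2\lambda^2})$. In the variable~\eqref{eq:z}, put $\phi:=-t_1/(2z)$. By compactness $\sup|t_1|<2$, so Schwarz's lemma gives $\sup|\phi|<1$ on the disc. The point $s=-\bar c$ corresponds to $z=-\rho$. With~\eqref{eq:tj} we obtain
\begin{equation}\label{eq:interp}
\phi(0)=\kappa,\qquad\phi(-\rho)=\beta/\rho.
\end{equation}
Hence $\kappa<1$. As $\phi$ is not an automorphism of the disc, the Schwarz--Pick inequality between these two points is strict, and this is~\eqref{eq:pick}.

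Assume now (b). With $s$ and $z$ related by~\eqref{eq:z}, set
\[
\phi:=\frac{\kappa+d_\tau z}{1+\kappa d_\tau z}\cdot\frac1{(1+\tau s)^2},
\]
where the real number $d_\tau$ is chosen so that \eqref{eq:interp} holds. It depends continuously on $\tau$ near $0$, and \eqref{eq:pick} says that $|d_0|<1$. Since $|1+\tau s|\ge1-\tau\alpha$ on $\Ha$, we have $\sup_{\Ha}|\phi|<1$ for some small $\tau>0$. Put $\zeta:=z\phi$ and write, in lowest terms with $P$ monic,
\[
\frac{2\zeta}{Ws(1+\zeta^2)}=\frac{N(s)}{P(s)}.
\]
This function is holomorphic on $\Ha$ and $O(s^{-3})$ at infinity. So $P$ has no root in $\Ha$, and $\deg P\ge\deg N+3$. By~\eqref{eq:interp}, $N/P$ equals $1/(g+w_0s)$ at $s=0$ and at $s=-\bar c$. Hence
\[
P-(g+w_0s)N=s(s+\bar c)L
\]
for a real polynomial $L$ with $\deg L>\deg N$.

Take $T=mg$, $\dot r=-2\alpha r$ and $L(\frac d{dt})\nu=-N(\frac d{dt})y$. Realized in observer canonical form, the last equation prescribes $\dot\nu$ without differentiating~$y$. The characteristic polynomial on each axis is
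\[
s(s+\bar c)L+(g+ws)N=P+\mu sN=P\,\frac{1+2(\mu/W)\zeta+\zeta^2}{1+\zeta^2}.
\]
By~\eqref{eq:circle} it has no root in $\Ha$ for $|\mu|\le W$, which proves~(a).
\end{proof}

\section{A spinning autopilot}\label{sec:spin}
If the quadrotor never rolls, $w$ disappears from the equation for $v$, and $\eta_2$ can be recovered exactly. If it also spins at a rate $\bar r>0$, then $\eta_1$ can be observed through $\eta_2$, and $\eta_2$ can be controlled through~$\eta_1$. This suggests the observer
\begin{equation}\label{eq:obs}
\dot{\hat v}=g\hat\eta_2-ur-cv-\frac{3e}\tau,\qquad
\dot{\hat\eta}_2=-\bar r\hat\eta_1-\frac{3e}{g\tau^2},\qquad
\dot{\hat\eta}_1=\frac e{g\bar r\tau^3},
\end{equation}
where $e:=\hat v-v$ and $\tau>0$, together with the control law
\begin{equation}\label{eq:ctl}
T=mg,\qquad\tau\dot p=-p,\qquad\tau\dot q=2\bar r\hat\eta_1-q,\qquad\tau\dot r=\bar r-r.
\end{equation}
As in~\cite{MS15}, the gains are constant and the estimates are not confined to the sphere.

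\begin{proposition}\label{prop:spin}
Assume (A), and let $\bar r>0$ and $\alpha>0$.
\begin{enumerate}
\item[(i)] There is an autopilot with a trim spinning at rate $\bar r$ such that $a(w)>\alpha$ for every $w\in\Rset$.
\item[(ii)] If $\alpha<\bar r$ and $\tau$ is small enough, depending only on $\alpha$ and $\bar r$, then \eqref{eq:obs}--\eqref{eq:ctl} is such an autopilot. Moreover, from almost every initial state of the nonlinear closed loop, with no restriction on the velocity or the attitude, $\eta_3\to1$ and $|\theta|+|\nu|=O(e^{-\alpha t})$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), take $T=mg$, $\dot p=-2\alpha p$ and $\dot r=-2\alpha(r-\bar r)$. Up to terms proportional to $p$, the linearized model gives
\[
\dot v=g\eta_2-(\bar ru+\bar cv),\qquad\dot\eta_2=-\bar r\eta_1,\qquad\dot\eta_1=\bar r\eta_2-q.
\]
These equations do not contain $w$, and both $q$ and the term in parentheses are measured. Since $\bar r\ne0$, the state $(v,\eta_2,\eta_1)$ is observable from $v$, and $(\eta_2,\eta_1,q)$ is controllable from~$\dot q$. A linear observer and a linear feedback with eigenvalues outside $\Ha$ prove~(i).

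For (ii), equations \eqref{eq:y}--\eqref{eq:w} show that the norm of $(u,v,w)$ grows by at most $2g$ per unit time. Hence, along any solution,
\[
d:=|p|+|r-\bar r|+|wp|=O\bigl((1+t)e^{-t/\tau}\bigr).
\]
Define the error vector
\[
Z:=\Bigl(\frac e{g\bar r\tau^2},\ \frac{\hat\eta_2-\eta_2}{\bar r\tau},\ \eta_1-\hat\eta_1,\ q-2\bar r\eta_1\Bigr)^T.
\]
When $d=0$, the closed loop reads
\begin{gather}
\dot\eta_1=\bar r\eta_2-(2\bar r\eta_1+Z_4)\eta_3,\qquad\dot\eta_2=-\bar r\eta_1,\qquad\dot\eta_3=(2\bar r\eta_1+Z_4)\eta_1,\label{eq:slow}\\
\dot Z=\frac1\tau HZ+\begin{pmatrix}0\\0\\1\\-2\bar r\end{pmatrix}\dot\eta_1,\qquad
H:=\begin{pmatrix}-3&1&0&0\\-3&0&1&0\\-1&0&0&0\\0&0&-2\bar r&-1\end{pmatrix}.\label{eq:fast}
\end{gather}
In general, $\dot\eta_3$ has the additional term $-p\eta_2$, while $\dot\theta$ and $\dot Z$ have additional terms bounded by a $\tau$-dependent constant times~$d$.

All eigenvalues of $H$ equal $-1$. Let $\Sigma>0$ solve $H^T\Sigma+\Sigma H=-I$, and consider
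\[
V:=1-\eta_3-\tfrac12\eta_1\eta_2+Z^T\Sigma Z.
\]
Along \eqref{eq:slow}--\eqref{eq:fast}, with a constant $M$ depending only on $\bar r$,
\[
\dot V\le-\bar r\bigl(\tfrac32\eta_1^2-\eta_1\eta_2\eta_3+\tfrac12\eta_2^2\bigr)-\frac{|Z|^2}\tau+M|Z|(|\theta|+|Z|).
\]
The first parenthesis is at least $|\theta|^2/4$, because $|\eta_1\eta_2\eta_3|\le\eta_1^2+\eta_2^2/4$. For small $\tau$, the right-hand side is therefore at most $-\frac{\bar r}8(|\theta|^2+|Z|^2)$. The additional terms contribute at most a constant times $(|\theta|+|Z|)d$. Along every solution we thus have
\[
\dot V\le-\frac{\bar r}{16}\bigl(|\theta|^2+|Z|^2\bigr)+M_\tau d^2.
\]
It follows that $Z$ is bounded and the solution exists for all $t\ge0$. Also $(\theta,Z)$ is square integrable with bounded derivative, so it tends to zero. Hence $\eta_3\to1$ or $\eta_3\to-1$.

By \eqref{eq:slow}--\eqref{eq:fast}, $Y:=(\theta,Z)$ satisfies $\dot Y=\mathcal A(\eta_3)Y+O(d)$, where the matrix $\mathcal A$ is affine in~$\eta_3$. Eliminating $Z$ gives $q=2\bar r\eta_1/(1+\tau s)^4$, so the eigenvalues of $\mathcal A(\pm1)$ are the roots of
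\[
(s^2+\bar r^2)(1+\tau s)^4\pm2\bar rs.
\]
As $\tau\to0$, two roots tend to $\mp\bar r$ and the other four satisfy $\tau s\to-1$. For small $\tau$, we then have $1/\tau>\alpha$, the matrix $\mathcal A(1)$ has no eigenvalue in $\Ha$, and $\mathcal A(-1)$ is hyperbolic with two unstable eigenvalues. The first two facts give $a(w)>\alpha$ for every $w$. They also give $Y=O(e^{-\alpha t})$ along every solution with $\eta_3\to1$, since $\mathcal A(\eta_3(t))\to\mathcal A(1)$.

It remains to show that $\eta_3\to-1$ only from a null set. The speed $w$ is unbounded in that case, so we replace the velocity by $\Pi:=p\,(u,v,w)$. This vector tends to zero and satisfies
\[
\dot\Pi=-\Pi/\tau+\Pi\times\omega-c\,(\Pi_1,\Pi_2,0)+pg\,(\eta_1,\eta_2,\eta_3-1).
\]
The velocity enters $\dot Z$ only through $\Pi_3$, and by (A) $c$ is a smooth function of $(\eta,Z,p,r)$. So $(\eta,Z,p,r,\Pi)$ obeys a smooth autonomous system. The solutions in question tend to its equilibrium $\eta=(0,0,-1)$, $Z=0$, $p=0$, $r=\bar r$, $\Pi=0$. There the Jacobian is block triangular, with stable blocks for $(p,r)$ and $\Pi$, and the block $\mathcal A(-1)$. By the stable manifold theorem, this equilibrium attracts a null set. The change of variables is a diffeomorphism on $\{p\ne0\}$, whose complement is null, and the proof is complete.
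\end{proof}

\begin{remark}
Spinning is not enough by itself. At a spinning trim we have $A_wE=gB+\bar rEJ$ and $E^TA_w=C+\bar rJE^T$. If $w_0\in S_\alpha$ and $\ell\in\mathbb{C}^2$ is a unit vector with $J\ell=i\ell$, this gives
\[
g\,\ell^*F\ell=(s-i\bar r)\bigl[(s-i\bar r)\,\ell^*E^TR_{w_0}E\ell-1\bigr].
\]
Suppose $F$ commutes with $J$, as it does when the autopilot and its trim are symmetric under rotations about the thrust axis. Then $\ell^*F\ell$ is an eigenvalue of $F$. Criterion~\eqref{eq:crit} still holds, and Schwarz's lemma applied to $\psi(\ell^*F\ell)$ at $s=i\bar r$ gives $|S_\alpha|\le2g/\alpha$ again.
\end{remark}

\begin{remark}
Seen from the ground, an asymmetric spinning autopilot is a periodic controller, and such controllers are known to enlarge gain margins~\cite{KPT}. Spinning flight has been used to make up for missing actuators~\cite{Mueller}; here it makes up for a missing measurement. The law \eqref{eq:obs}--\eqref{eq:ctl} combines damping feedback~\cite{JQ} with a standard high-gain observer~\cite{Khalil}.
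\end{remark}

\section{Numerical values}\label{sec:num}
The following figures are evaluations of the formulas with $g=9.81~\mathrm{m/s^2}$ and the value $\bar c=0.25~\mathrm{s^{-1}}$ of~\cite{MS15}; no simulation is involved.

Consider non-rotating vertical flight with $|w|\le5~\mathrm{m/s}$. The best levelling rate over this range is $g/5\approx1.96~\mathrm{s^{-1}}$. The autopilot~\eqref{eq:opt} with $\alpha=1.6~\mathrm{s^{-1}}$ and $\tau=0.05~\mathrm s$ covers the range, since $\kappa\approx0.816<0.846\approx(1-\tau\alpha)^2$. If the in-plane velocity must converge as fast as the tilt, the best rate falls to about $1.32~\mathrm{s^{-1}}$: condition~\eqref{eq:pick} holds for $\alpha=1.32$ and fails for $\alpha=1.33$.

For comparison, take the observer of~\cite{MS15} with the same gains $k_1,k_u$ on both axes and $r=0$. Its linearization is
\[
\dot{\hat y}=g\hat\theta-\bar c\hat y-(k_1+k_u)(\hat y-y),\qquad
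\dot{\hat\theta}=\nu-\frac{k_1k_u}g(\hat y-y).
\]
An ideal attitude loop holding $\hat\theta=0$ leads, with~\eqref{eq:y}, to
\[
\ddot\theta+\Bigl(\bar c+k_1+k_u+\frac{k_1k_u}gw\Bigr)\dot\theta+k_1k_u\theta=0.
\]
The rate exceeds $\alpha$ exactly when the damping coefficient is larger than $2\alpha$ and smaller than $\alpha+k_1k_u/\alpha$. Thus
\[
|S_\alpha|=\frac g\alpha\max\Bigl(0,\,1-\frac{\alpha^2}{k_1k_u}\Bigr),
\]
which is less than half the optimum for every choice of gains. With the published values $(k_1,k_u)=(7,49)$, the instability of Proposition~\ref{prop:bound}(ii) sets in at a climb speed of about $1.6~\mathrm{m/s}$. This does not contradict the convergence result of~\cite{MS15}, which concerns the design model.

\section{Conclusion}
On the drag model, a smooth, finite-dimensional, time-invariant inertial autopilot at a non-rotating trim must trade its levelling rate against its range of axial speeds. Their product is at most $2g\cos\varphi$. With ideal actuators this value can be approached, and an asymmetric spinning autopilot escapes the trade-off altogether. The bound relies on the thrust and moments being independent of~$w$. Real rotors do respond to axial inflow, and the bound indicates when that response, used for instance in~\cite{Allibert}, becomes necessary.

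\end{document}
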